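# Discrete Langevin Samplers: Sharp Dimension Dependence Under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Langevin samplers use one gradient of the log-density to propose changes to all coordinates of a discrete vector at once. They come in an unadjusted version (DULA) and a Metropolis-adjusted version (DMALA). How their iteration complexity depends on the dimension has remained open. We determine this dependence, up to a logarithmic factor, for targets on $\mathbb Z_m^d$ that have bounded interactions and satisfy a log-Sobolev inequality. In the worst case, DULA needs about $\sqrt d/\varepsilon$ iterations to reach total variation error $\varepsilon$, and DMALA needs about $\sqrt d$. Their combination is polynomially faster than either. Running DULA and then switching on the Metropolis test, with the same step size, takes $\tilde O(d^{1/3})$ iterations from any initial state, with polylogarithmic dependence on $1/\varepsilon$. No rule for choosing step sizes or accepting proposals improves the exponent $1/3$.

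## 1 Introduction

Sampling from a high-dimensional discrete distribution is a basic step in graphical models, Bayesian inference and the training of energy-based models. The Gibbs sampler changes one coordinate per iteration, so it needs at least order $d$ iterations in dimension $d$. Informed proposals [Zan20, GSH+21] use local probability ratios, often obtained from a gradient, to choose better moves.

The discrete Langevin proposal [ZLL22, RG22] makes such a choice independently at every coordinate. Accepting every proposal gives the discrete unadjusted Langevin algorithm (DULA). Adding a Metropolis test gives DMALA. Their purpose is to reduce the number of gradient evaluations by changing many coordinates per iteration.

The size of this reduction is well studied in continuous space [RR98, VW19, CLA+21, AC24]. In discrete space, the lack of guarantees was pointed out in [Lee23, Section 1.2.2]. Existing results concern quadratic energies [DSS12, ZLL22], scaling limits for product targets at stationarity [SDS22], minorization [PBHZ24], or contraction estimates [BS25, GSB26]. To our knowledge, none determines the dimension dependence of these samplers on a general class of interacting targets.

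**Our contribution.** We assume bounded interactions and a log-Sobolev inequality. The interactions need not be small or pairwise.

- We prove that DULA followed by DMALA samples in $\tilde O(d^{1/3})$ iterations from any initial state. Every scheme that accepts or rejects discrete Langevin proposals needs $\Omega(d^{1/3})$ iterations in the worst case, even with adaptive step sizes.
- We prove that both phases are necessary. The worst-case complexity is $\tilde\Theta(\sqrt d/\varepsilon)$ for DULA alone and $\tilde\Theta(\sqrt d)$ for DMALA alone.

Here the alphabet size and the constants in the assumptions are fixed, and tildes hide logarithms of $d/\varepsilon$.

**Notation.** Let $\mathsf X=\mathbb Z_m^d$ with $m,d\ge2$, and let $\pi\propto e^U$ for some $U:\mathsf X\to\mathbb R$. We write $\mu(\phi)$ for an expectation and $\|\cdot\|$ for the norm of $L^2(\pi)$. The Rényi divergence of order two is
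$$\mathcal R(\mu)=\log\|\mathrm d\mu/\mathrm d\pi\|^2 .$$
It satisfies $2\|\mu-\pi\|_{\rm TV}^2\le{\rm KL}(\mu|\pi)\le\mathcal R(\mu)$.

The moves at site $i$ are $\mathcal M_i=\{x\mapsto x+se_i:s\ne0\}$, and $\mathcal M=\bigcup_i\mathcal M_i$. Put $D_\sigma\phi(x)=\phi(\sigma x)-\phi(x)$. For distinct sites, define
$$[\phi]_i=\max_{\sigma\in\mathcal M_i}\|D_\sigma\phi\|_\infty,\qquad [\phi]_{ij}=\max_{\sigma\in\mathcal M_i,\,\tau\in\mathcal M_j}\|D_\sigma D_\tau\phi\|_\infty,$$
and define $[\phi]_{ijk}$ likewise with three differences. These quantities are set to zero when two indices coincide. We let $S(x,y)=\{i:x_i\ne y_i\}$. For $i\in S(x,y)$, $\sigma_i\in\mathcal M_i$ denotes the move taking $x_i$ to $y_i$.

The letters $c,C$ denote positive constants that depend only on $m$ and on the constant $L$ in **M1** below.

## 2 Discrete Langevin Samplers

### 2.1 The proposal and its Markov projection

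**Locally balanced dynamics.** Define
$$r_\sigma(x)=\sqrt{\pi(\sigma x)/\pi(x)}=e^{D_\sigma U(x)/2},\qquad \lambda_i=\sum_{\sigma\in\mathcal M_i}r_\sigma .$$
The generator $\mathcal L=\sum_\sigma r_\sigma D_\sigma$ is reversible for $\pi$. Its Dirichlet form is
$$\mathcal E(\phi)=-\pi(\phi\mathcal L\phi)=\frac12\sum_{\sigma\in\mathcal M}\pi\big(r_\sigma(D_\sigma\phi)^2\big).$$

**Discrete Langevin proposal.** Fix a step size $h\in(0,1]$. From $x$, each site $i$ independently performs the move $\sigma\in\mathcal M_i$ with probability $hr_\sigma(x)/(1+h\lambda_i(x))$, and otherwise keeps its value. The resulting kernel is
$$Q_h(x,y)=e^{-F(x)}\prod_{i\in S(x,y)}hr_{\sigma_i}(x),\qquad F=\sum_{i=1}^d\log(1+h\lambda_i).\tag{1}$$

If $U$ is written as a multilinear function of the one-hot encodings of the sites, one gradient gives all the differences $D_\sigma U(x)$. Then (1) is the proposal of [ZLL22], whose step size $\alpha$ corresponds to $h=e^{-1/\alpha}$. In particular, $h\le1$ covers every $\alpha>0$.

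**Markovian projection.** We interpolate one proposal in continuous time. Draw $X_0\sim\mu$. Given $X_0$, the sites evolve independently, and each jumps at most once. Site $i$ performs $\sigma\in\mathcal M_i$ with intensity
$$\hat r_{t,\sigma}=\frac{r_\sigma(X_0)}{1+t\lambda_i(X_0)}\,\mathbf 1\{X_{t,i}=X_{0,i}\}.$$
Integration shows that it has performed $\sigma$ by time $t$ with probability $tr_\sigma(X_0)/(1+t\lambda_i(X_0))$. Hence $X_t$ has law $\mu_t=\mu Q_t$.

This process remembers $X_0$. Its marginals nevertheless follow a Markov forward equation, obtained by conditioning the intensities on the present state [Gyö86; PCRD26, Theorem 1]. Indeed, by the tower property,
$$\frac{\mathrm d}{\mathrm dt}\mu_t(\phi)=\sum_\sigma\mu_t\big(r^{\rm M}_{t,\sigma}D_\sigma\phi\big),\qquad r^{\rm M}_{t,\sigma}(y)=\mathbb E[\hat r_{t,\sigma}\mid X_t=y].\tag{2}$$

### 2.2 Sampling schemes

DULA is the chain with kernel $Q_h$. DMALA accepts a proposal $y$ with probability
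$$a(x,y)=\min\{1,e^{\ell(x,y)}\},\qquad \ell(x,y)=\log\frac{\pi(y)Q_h(y,x)}{\pi(x)Q_h(x,y)}.$$
Its acceptance probability at $x$, and the law of an accepted proposal, are
$$W(x)=\sum_yQ_h(x,y)a(x,y),\qquad T(x,y)=\frac{Q_h(x,y)a(x,y)}{W(x)}.$$
The DMALA kernel $P_h(x,\cdot)=W(x)T(x,\cdot)+(1-W(x))\delta_x$ is reversible for $\pi$.

The *two-phase sampler* performs $K$ iterations of DULA followed by $K$ iterations of DMALA. Its output has law $\mu Q_h^KP_h^K$.

## 3 Main Results

### 3.1 Convergence guarantees of discrete Langevin samplers

**M1 (Bounded interactions).** There is $L>0$ such that, for every site $i$,
$$[U]_i\le L,\qquad \sum_j[U]_{ij}\le L,\qquad \sum_{j,k}[U]_{ijk}\le L.$$

**M2 (Log-Sobolev inequality).** There is $\rho\in(0,1]$ such that, for every nonzero $\phi$,
$$\rho\,\pi\big(\phi^2\log(\phi^2/\|\phi\|^2)\big)\le\mathcal E(\phi).$$

Assumption **M1** holds whenever $U$ is a sum of factors of bounded arity and the factors containing any one site have bounded total magnitude. This includes bounded-degree Markov random fields with bounded potentials, and mean-field models.

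Under **M1**, $\mathcal E$ is comparable to the Dirichlet form of Gibbs sampling at unit rate per site. Known results therefore give **M2** with $\rho$ independent of $d$ in many cases. One is the Ising model on bounded-degree graphs in the interior of the tree uniqueness region [CLV21], which extends beyond Dobrushin's condition.

We first bound the bias of the unadjusted chain.

**Theorem 1.** *Assume **M1** and **M2**. For every $h\in(0,1]$, initial law $\mu$ and $k\ge0$,*
$$\mathcal R(\mu Q_h^k)\le e^{-\rho hk}\,\mathcal R(\mu)+\frac{Cdh^2}{\rho}.$$

For the remaining statements, fix $\varepsilon\in(0,1/2]$ and put $\Lambda=\log(d/(\rho\varepsilon))$. The next theorem is our main result.

**Theorem 2.** *Assume **M1** and **M2**. There are $c_0,C>0$, depending only on $m$ and $L$, such that if*
$$h=c_0\min\Big\{\Big(\frac\rho d\Big)^{1/3},\Big(\frac{\rho}{d\Lambda}\Big)^{1/4}\Big\},\qquad K\ge\frac{C\Lambda}{\rho h},$$
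*then $\|\mu Q_h^KP_h^K-\pi\|_{\rm TV}\le\varepsilon$ for every initial law $\mu$.*

When $\Lambda\le(d/\rho)^{1/3}$, the first term attains the minimum and the iteration complexity is
$$O\big(\rho^{-4/3}\,d^{1/3}\,\Lambda\big).$$
For smaller $\varepsilon$ it is $O(\rho^{-5/4}d^{1/4}\Lambda^{5/4})$. The same estimates apply to each phase used alone.

**Theorem 3.** *Assume **M1** and **M2**. For suitable $c,C$, each of the following chains is within $\varepsilon$ of $\pi$ in total variation after $K\ge C\Lambda/(\rho h)$ iterations, from every initial law:*

1. *DULA with $h=c\varepsilon\sqrt{\rho/d}$;*
2. *DMALA with $h=c/\sqrt d$.*

A single target shows that all three dimension exponents are optimal. Call a process a *discrete Langevin scheme* if, at each iteration, it chooses $h_k\in(0,1]$ from the past, draws $Y_k\sim Q_{h_k}(X_k,\cdot)$, and selects $X_{k+1}\in\{X_k,Y_k\}$ by an arbitrary non-anticipating rule.

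**Theorem 4.** *Let $m=2$ and $\pi={\rm Ber}(1/5)^{\otimes d}$. Then **M1** and **M2** hold with $L=2$ and $\rho=1$. For $K\ge1$, write $e_K=\|{\rm Law}(X_K)-\pi\|_{\rm TV}$.*

1. *Every discrete Langevin scheme started at $(1,\dots,1)$ has $e_K\ge1-(54K+1)d^{-1/3}$.*
2. *DMALA with any adaptive step sizes, started at $(0,\dots,0)$, has $e_K\ge1-10K/\sqrt d-16/d$.*
3. *DULA with any deterministic step sizes, started at $(1,\dots,1)$, has $e_K\ge c\min\{1,\sqrt d/K\}$.*

**Remark 1.** The first phase of Theorem 2 need not end close to $\pi$. For constant $\rho$, its Rényi divergence can be of order $dh^2\asymp d^{1/3}$. This suffices because the states with poor acceptance probability have $\pi$-mass at most $2\exp(-c/(dh^4))$. The exponents $dh^2$ and $1/(dh^4)$ balance at $h=d^{-1/3}$.

### 3.2 Methodology: a sketch of proof

The lemmas below assume **M1** and **M2**. Complete proofs are in Appendix B.

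**The unadjusted phase.** The intensity $\hat r_{t,\sigma}$ differs from $r_\sigma(X_t)$ by order one with probability of order $t$. A comparison of path laws therefore gives a bias of order $dh$, which is too large for Theorem 2. Conditioning on $X_t$ before squaring the error gains a factor $h$.

**Lemma 1 (Projected rates).** *Let $f_t=\mathrm d\mu_t/\mathrm d\pi$. For every $\mu$, $t\in(0,1]$ and $\sigma\in\mathcal M$,*
$$\|f_t\,(r^{\rm M}_{t,\sigma}-r_\sigma)\|\le Ct\,\|f_t\|.$$

No regularity of $\mu$ is required. As in [PCRD26, Lemma 1], we bound a ratio of conditional kernels at neighboring states and then average. Inserting Lemma 1 in (2) gives Theorem 1.

**The Metropolis test.** The square root in $r_\sigma$ cancels the contributions of single sites and pairs to $\ell$. What remains is a term involving triples of updated sites, together with the change in the normalizer $F$. Let
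$$\mathsf B=\{x:W(x)<3/4\}.$$

**Lemma 2 (Acceptance).** *If $dh^3\le c$, then $\pi(\mathsf B)\le2\exp(-c\rho/(dh^4))$. If $dh^2\le c$, then $\mathsf B$ is empty.*

**The adjusted phase.** A constant acceptance probability does not by itself imply mixing, since the rejected proposals could be exactly those crossing a bottleneck. The usual overlap argument is also weak here: proposals from neighboring states overlap by only $O(h)$. We instead show that averaging over accepted proposals smooths a function in all directions at once.

**Lemma 3 (Smoothing by accepted moves).** *If $dh^3\le c$ and $0\le f\le M$, then*
$$\mathcal E(Tf)\le\frac Ch\big(\|f\|^2-\|P_hf\|^2\big)+CdM^2\pi(\mathsf B).$$

Applying **M2** to $Tf$ then gives convergence from initial laws with large divergence.

**Lemma 4 (Convergence of DMALA).** *Let $R\ge\mathcal R(\mu)+\log(4/\varepsilon)$. Suppose that $dh^3\le c$ and $de^{2R}\pi(\mathsf B)\le c\rho h\varepsilon^2$. Then $\|\mu P_h^k-\pi\|_{\rm TV}\le\varepsilon$ for all*
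$$k\ge C\Big(R+\frac{\log(R/\varepsilon)}{\rho h}\Big).$$

Theorem 2 follows by taking $R$ from Theorem 1 and $\pi(\mathsf B)$ from Lemma 2.

## 4 Related works

**Continuous Langevin algorithms.** For product targets, MALA has step size of order $d^{-1/3}$ at stationarity [RR98] and $d^{-1/2}$ in the transient phase [CRR05]. For smooth strongly log-concave targets, its warm-start complexity is $\tilde\Theta(\sqrt d)$ [CLA+21].

Using a Rényi bound for an unadjusted chain to initialize an adjusted one is the approach of [AC24]. Our first phase can stop while the divergence is still polynomial in $d$. The proof of Theorem 1 follows the interpolation method of [VW19], and the gain from conditioning has a continuous counterpart in [MFWB22].

Lemma 3 is a form of reverse Poincaré inequality [BGL14]. The iteration in Lemma 4 uses the ideas of spectral profiles [GMT06] and weak Poincaré inequalities [ALPW22].

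**Discrete Langevin algorithms.** For quadratic $U$, DULA has an explicit reversible law, which tends to $\pi$ as $h\to0$ [ZLL22]. The same chain appeared earlier as a probabilistic cellular automaton in [DSS12]. There, the stationary total variation bias is shown to vanish for Ising models under Dobrushin's condition when $dh^2\to0$. Theorem 1 gives this scale in finite time and for higher-order interactions, where the explicit formula is unavailable.

The closest precedent for Theorem 2 is [SDS22]. For a related locally balanced sampler on product targets at stationarity, it finds an optimal scale of $d^{2/3}$ changed sites per iteration. The samplers in [BS25, GSB26] are analyzed through contraction estimates, and [GSB26] also studies the choice of score.

| Reference | Sampler | Setting | Guarantee |
|---|---|---|---|
| [DSS12] | DULA | Ising, Dobrushin's condition | Vanishing stationary bias if $dh^2\to0$ |
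| [ZLL22] | DULA | Quadratic $U$ | Vanishing stationary bias as $h\to0$ |
| [SDS22] | Related adjusted sampler | Product target, stationary start | Scaling limit with $d^{2/3}$ changed sites |
| [PBHZ24] | DMALA | Concavity assumptions | Geometric rate, exponentially small in the diameter |
| **Theorems 3, 4** | DULA | **M1**, **M2**, any start | $\tilde\Theta(\sqrt d/\varepsilon)$ iterations |
| **Theorems 3, 4** | DMALA | **M1**, **M2**, any start | $\tilde\Theta(\sqrt d)$ iterations |
| **Theorems 2, 4** | DULA, then DMALA | **M1**, **M2**, any start | $\tilde\Theta(d^{1/3})$ iterations |

**Table 1.** Guarantees for discrete Langevin samplers. The last three rows are worst-case bounds with $m$, $L$ and $\rho$ fixed.

## 5 Conclusion and Limitations

Under bounded interactions and a log-Sobolev inequality, the optimal dimension exponent for discrete Langevin schemes is $1/3$. It is attained by postponing the Metropolis test, while either standard sampler alone has exponent $1/2$.

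The lower bounds concern the proposal (1). Other algorithms, which simulate Gibbs sampling through repeated parallel corrections, can achieve polylogarithmic depth [LY22]. Our analysis uses the exact differences $D_\sigma U$, so it does not cover the additional error from differentiating a non-multilinear extension of $U$. Assumption **M1** excludes hard constraints and the Sherrington–Kirkpatrick model. We have not optimized the dependence on $m$, $L$ or $\rho$.

## A Finite Differences and Functional Inequalities

**Finite differences.** For $S=S(x,y)$,
$$\Big|\phi(y)-\phi(x)-\sum_{i\in S}D_{\sigma_i}\phi(x)\Big|\le\sum_{i,j\in S}[\phi]_{ij}.\tag{3}$$
To see this, apply the moves one at a time. The increment at site $i$ is $D_{\sigma_i}\phi$ evaluated at an intermediate state, and it differs from $D_{\sigma_i}\phi(x)$ by at most $\sum_{j\in S}[\phi]_{ij}$.

If $\psi$ is smooth on an interval containing the range of $\phi$, then
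$$D_\sigma\psi(\phi)=D_\sigma\phi\int_0^1\psi'\big((1-s)\phi+s\,\phi\circ\sigma\big)\,\mathrm ds.$$
Taking one more difference gives, with suprema over that interval,
$$[\psi(\phi)]_i\le\|\psi'\|_\infty[\phi]_i,\qquad [\psi(\phi)]_{ij}\le\|\psi'\|_\infty[\phi]_{ij}+\|\psi''\|_\infty[\phi]_i[\phi]_j.\tag{4}$$

**Consequences of M1.** Neighboring states have $\pi$-probabilities within a factor $e^L$. Hence
$$\|\phi\circ\sigma\|\le C\|\phi\|,\qquad \mathcal R(\mu)\le-\log\min_x\pi(x)\le d(L+\log m).\tag{5}$$

Let $A_{ij}=[U]_{ij}+\mathbf 1\{i=j\}$. This matrix is symmetric, with row sums at most $L+1$. For $\sigma\in\mathcal M_k$, we have $[D_\sigma U]_i\le CA_{ki}$ and $[D_\sigma U]_{ij}\le[U]_{ijk}+2A_{ki}A_{kj}$, where the last term covers the case $k\in\{i,j\}$. By (4),
$$c\le r_\sigma\le C,\qquad [r_\sigma]_i\le CA_{ki},\qquad [r_\sigma]_{ij}\le C\big([U]_{ijk}+A_{ki}A_{kj}\big).\tag{6}$$
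Apply (4) again with $\psi(s)=\log(1+hs)$ and $\phi=\lambda_k$, and sum over $k$. This yields
$$[F]_i+\sum_j[F]_{ij}\le Ch\qquad\text{for every }i.\tag{7}$$

**Consequences of M2.** Linearizing **M2** around constant functions gives the Poincaré inequality
$$2\rho\,{\rm Var}_\pi(\phi)\le\mathcal E(\phi).\tag{8}$$
For nonzero $\phi\ge0$, Jensen's inequality applied to $\log(\|\phi\|/\phi)$ under the law $\phi^2\pi/\|\phi\|^2$ gives
$$\mathcal E(\phi)\ge\rho\,\|\phi\|^2\log\frac{\|\phi\|^2}{\pi(\phi)^2}.\tag{9}$$

Finally, suppose that $[\phi]_i\le s$ for all $i$. The mean value theorem and (6) give $\mathcal E(e^{\theta\phi/2})\le Cd\,\theta^2s^2\pi(e^{\theta\phi})$ for every real $\theta$. By **M2**, the function $H(\theta)=\log\pi(e^{\theta(\phi-\pi(\phi))})$ satisfies $(H(\theta)/\theta)'\le Cds^2/\rho$. Integration and Chernoff's bound (Herbst's argument) give
$$\pi\big(|\phi-\pi(\phi)|>t\big)\le2\exp\Big(-\frac{c\rho t^2}{ds^2}\Big).\tag{10}$$

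## B Technical Proofs

### B.1 Proof of Lemma 1: projected rates

Let $\sigma\in\mathcal M_i$. By (6) and $A_{ii}=1$,
$$|\hat r_{t,\sigma}-r_\sigma(X_t)|\le Ct+C\sum_jA_{ij}\mathbf 1\{X_{t,j}\ne X_{0,j}\}.\tag{11}$$

Suppose that $x_j\ne y_j$, and let $\tau\in\mathcal M_j$ satisfy $(\tau y)_j=x_j$. By (1),
$$Q_t(x,y)=t\,r_{\tau^{-1}}(x)\,Q_t(x,\tau y)\le Ct\,Q_t(x,\tau y).$$
Averaging over $x\sim\mu$ gives
$$\mathbb P(X_t=y,\ X_{t,j}\ne X_{0,j})\le Ct\sum_{\tau\in\mathcal M_j}\mu_t(\tau y).$$

Take the expectation of (11) on the event $\{X_t=y\}$, divide by $\pi(y)$, and use $\pi(\tau y)\le e^L\pi(y)$. We obtain
$$f_t\,|r^{\rm M}_{t,\sigma}-r_\sigma|\le Ct\Big(f_t+\sum_jA_{ij}\sum_{\tau\in\mathcal M_j}f_t\circ\tau\Big).$$
The lemma follows from the triangle inequality, (5), and the bound on the row sums of $A$. ∎

### B.2 Proof of Theorem 1: bias of DULA

By (2),
$$\frac{\mathrm d}{\mathrm dt}\|f_t\|^2=-2\mathcal E(f_t)+2\sum_\sigma\pi\big(f_t(r^{\rm M}_{t,\sigma}-r_\sigma)D_\sigma f_t\big).$$
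In each term, use $2uv\le2u^2/r_\sigma+r_\sigma v^2/2$ with $v=D_\sigma f_t$. Lemma 1 then gives, for $0<t\le h$,
$$\frac{\mathrm d}{\mathrm dt}\|f_t\|^2\le-\mathcal E(f_t)+Cdh^2\|f_t\|^2.$$
Since $\pi(f_t)=1$, inequality (9) implies
$$\frac{\mathrm d}{\mathrm dt}\mathcal R(\mu_t)\le-\rho\,\mathcal R(\mu_t)+Cdh^2.$$
This holds during every iteration, and the interpolated laws are continuous in time. Grönwall's lemma over $k$ consecutive iterations proves the theorem. ∎

### B.3 Proof of Lemma 2: acceptance

**Cancellation of pairs.** By (1), $\ell(x,y)=\Gamma(x,y)+F(x)-F(y)$, where
$$\Gamma(x,y)=U(y)-U(x)-\frac12\sum_{j\in S(x,y)}\big(D_{\sigma_j}U(x)-D_{\sigma_j^{-1}}U(y)\big).$$

Suppose first that $x_i=y_i$ and $\tau\in\mathcal M_i$. Passing from $\tau x$ to $y$ requires the additional move $\tau^{-1}$, and $D_{\tau^{-1}}U(\tau x)=-D_\tau U(x)$. Substitution gives
$$\Gamma(\tau x,y)-\Gamma(x,y)=\frac12\Big(D_\tau U(y)-D_\tau U(x)-\sum_{j\in S(x,y)}D_{\sigma_j}D_\tau U(x)\Big).$$
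By (3), the absolute value is at most $\frac12\sum_{j,k\in S(x,y)}[U]_{ijk}$.

For arbitrary $x,x'$ differing only at site $i$, compare both with the state obtained by setting that site to $y_i$. This proves
$$|\Gamma(x',y)-\Gamma(x,y)|\le\sum_{j,k\in S(x,y)}[U]_{ijk}.\tag{12}$$
Starting from $\Gamma(y,y)=0$ and changing one site at a time, we also get
$$|\Gamma(x,y)|\le\sum_{i,j,k\in S(x,y)}[U]_{ijk}.$$

Let $Y\sim Q_h(x,\cdot)$. Sites belong to $S(x,Y)$ independently, each with probability at most $Ch$. Only distinct indices contribute to the last sum, so $\mathbb E|\Gamma(x,Y)|\le Cdh^3$.

**The normalizer.** The move $\sigma$ is proposed with probability $hr_\sigma(x)+O(h^2)$. Thus (3) and (7) give
$$|\mathbb EF(Y)-F(x)-h\mathcal LF(x)|\le Cdh^3.$$
The Efron–Stein inequality gives
$${\rm Var}\,F(Y)\le\sum_i\mathbb P(Y_i\ne x_i)\,[F]_i^2\le Cdh^3.$$
Consequently, when $dh^3$ is small enough,
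$$1-W(x)\le\mathbb E|\ell(x,Y)|\le h|\mathcal LF(x)|+C\sqrt{dh^3}\le h|\mathcal LF(x)|+\tfrac18.$$
Hence $\mathsf B\subset\{h|\mathcal LF|>1/8\}$.

By reversibility, $\pi(\mathcal LF)=0$. By (6) and (7),
$$[\mathcal LF]_j\le C\sum_i\big(A_{ij}[F]_i+[F]_{ij}\big)\le Ch.$$
Applying (10) to $h\mathcal LF$, with $s=Ch^2$, proves the first assertion. The second follows from $h\|\mathcal LF\|_\infty\le Cdh^2$. ∎

### B.4 Proof of Lemma 3: smoothing by accepted moves

Write $\mathbb E_x$ for expectation over $Y\sim Q_h(x,\cdot)$.

**Step 1: neighboring likelihood ratios are nearly orthogonal.** Fix $x$ and set $Z_\sigma(y)=Q_h(\sigma x,y)/Q_h(x,y)$. We claim that every function $\phi$ satisfies
$$\sum_\sigma\big(\mathbb E_x[(Z_\sigma-1)\phi]\big)^2\le\frac Ch\,\mathbb E_x\phi^2.\tag{13}$$
It suffices to bound by $C/h$ the operator norm of the Gram matrix $G_{\sigma\tau}=\mathbb E_x[(Z_\sigma-1)(Z_\tau-1)]$.

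Let $q_k(x,\cdot)$ be the $k$-th marginal of $Q_h(x,\cdot)$. Regard
$$b_{k\sigma}=\frac{q_k(\sigma x,\cdot)}{q_k(x,\cdot)}-1$$
as a centered element of $L^2(q_k(x,\cdot))$, with norm $|\cdot|_k$ and inner product $\langle\cdot,\cdot\rangle_k$. By independence,
$$G_{\sigma\tau}=\prod_k\big(1+\langle b_{k\sigma},b_{k\tau}\rangle_k\big)-1.$$

Every entry of $q_k(x,\cdot)$ is at least $ch$. For $\sigma\in\mathcal M_i$ and $k\ne i$, (6) shows that corresponding entries of $q_k(\sigma x,\cdot)$ and $q_k(x,\cdot)$ differ by at most $ChA_{ki}$. Therefore
$$|b_{i\sigma}|_i\le Ch^{-1/2},\qquad |b_{k\sigma}|_k\le Ch^{1/2}A_{ki}\quad(k\ne i).$$

If $\sigma,\tau$ act on the same site, these bounds give $|G_{\sigma\tau}|\le C/h$. If they act on distinct sites $i,j$, then
$$|G_{\sigma\tau}|\le\exp\big(CA_{ij}+Ch(A^2)_{ij}\big)-1\le C\big(A_{ij}+(A^2)_{ij}\big).$$
The symmetric matrix $G$ thus has absolute row sums at most $C/h$, which proves (13).

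**Step 2: the acceptance function is stable.** Let $x'=\sigma x$ with $\sigma\in\mathcal M_i$, and put $\Delta(y)=\ell(x,y)-\ell(x',y)$. By (7) and (12),
$$|\Delta(y)|\le Ch+\sum_{j,k\in S(x',y)}[U]_{ijk}.$$
The sum is at most $L$ and has mean at most $Ch^2$ under $\mathbb E_{x'}$. Hence $|\Delta|\le C$ and $\mathbb E_{x'}\Delta^2\le Ch^2$. Since $\log a=\min\{0,\ell\}$ is $1$-Lipschitz in $\ell$,
$$|a(x,y)-a(x',y)|\le C\,a(x',y)\,|\Delta(y)|.\tag{14}$$

**Step 3: differences of $Tf$.** Set
$$g=Tf,\qquad V(x)=\mathbb E_x\big[a(x,Y)(f(Y)-g(x))^2\big].$$
For $x'=\sigma x$, define
$$
\begin{aligned}
w_\sigma(x)&=\mathbb E_{x'}[a(x,Y)],\\
I_\sigma(x)&=\mathbb E_{x'}[a(x,Y)(f(Y)-g(x))],\\
J_\sigma(x)&=\mathbb E_{x'}[a(x,Y)(f(Y)-g(x'))].
\end{aligned}
$$
Then $w_\sigma D_\sigma g=I_\sigma-J_\sigma$.

The function $\phi=a(x,\cdot)(f-g(x))$ has mean zero under $\mathbb E_x$, so $I_\sigma(x)=\mathbb E_x[(Z_\sigma-1)\phi]$. By (13) and $a^2\le a$,
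$$\sum_\sigma I_\sigma(x)^2\le\frac Ch\,V(x).$$

Similarly, $a(x',\cdot)(f-g(x'))$ has mean zero under $\mathbb E_{x'}$. Subtract it inside $J_\sigma(x)$, and use (14) and Cauchy–Schwarz. This gives
$$J_\sigma(x)^2\le Ch^2\,V(\sigma x).$$

If $\sigma x\notin\mathsf B$, then (14) also gives $w_\sigma(x)\ge W(\sigma x)-Ch\ge1/2$, because $h^3\le c$. If $\sigma x\in\mathsf B$, we use $|D_\sigma g(x)|\le M$. Summing over $x$ and $\sigma$, with $\pi(x)\le e^L\pi(\sigma x)$, yields
$$\mathcal E(g)\le C\big(h^{-1}+dh^2\big)\pi(V)+CdM^2\pi(\mathsf B).\tag{15}$$

Keeping only the accepted proposals in the conditional variance gives
$${\rm Var}_{P_h(x,\cdot)}(f)\ge V(x)+W(x)\big(g(x)-P_hf(x)\big)^2.$$
Since $\pi$ is stationary, averaging over $x$ gives
$$\pi(V)+\pi\big(W(g-P_hf)^2\big)\le\|f\|^2-\|P_hf\|^2.\tag{16}$$
The lemma follows from (15), (16) and $dh^2\le1/h$. ∎

### B.5 Proof of Lemma 4: convergence of DMALA

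**Truncation.** Let $M=e^R$. By Markov's inequality,
$$\mu\big(\mathrm d\mu/\mathrm d\pi>M/2\big)\le2e^{\mathcal R(\mu)}/M\le\varepsilon/2.$$
Condition $\mu$ on the complementary event. This changes it by at most $\varepsilon/2$ in total variation and gives a density $f_0\le M$. By reversibility, the density after $k$ iterations is $f_k=P_h^kf_0\le M$. It suffices to reach $\log\|f_k\|^2\le\varepsilon^2/2$.

**One iteration.** For a density $f\le M$, put
$$g=Tf,\qquad s=\|P_hf\|^2,\qquad \delta=dM^2\pi(\mathsf B),\qquad \mathcal D=\|f\|^2-s+\delta.$$
By hypothesis, $\delta\le c\rho h\varepsilon^2\le1$. Lemma 3 and (16) give
$$\mathcal E(g)\le C\mathcal D/h,\qquad \|g-P_hf\|^2\le2\mathcal D.\tag{17}$$
Outside $\mathsf B$ we have $g\le\frac43P_hf$, so $\pi(g)\le\frac43+M\pi(\mathsf B)\le3$.

We claim that, for some $c_1\in(0,1]$ depending only on $m$ and $L$,
$$\mathcal D\ge c_1\,s\min\{1,\rho h\log s\}.\tag{18}$$
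There are three cases.

- If $\mathcal D\ge s/8$, the claim is immediate.
- If $s\le36^2$, then (8) and (17) give
$$s-1={\rm Var}_\pi(P_hf)\le2{\rm Var}_\pi(g)+4\mathcal D\le\frac{C\mathcal D}{\rho h}.$$
The claim follows because $s\log s\le36^2(s-1)$.
- Otherwise, (17) gives $\|g\|^2\ge s/4$. By (9),
$$\frac{C\mathcal D}{h}\ge\frac{\rho s}4\log\frac s{36}\ge\frac{\rho s}8\log s.$$

**Counting iterations.** The sequence $u_k=\log\|f_k\|^2$ is nonnegative and nonincreasing, with $u_0\le R$. Choose the constant in the hypothesis so that $\delta\le c_1\rho h\varepsilon^2/4$. As long as $u_{k+1}\ge\varepsilon^2/2$, the term $\delta$ is at most half the right side of (18). Thus
$$e^{u_k}\ge e^{u_{k+1}}\Big(1+\frac{c_1}2\min\{1,\rho hu_{k+1}\}\Big),$$
and so
$$u_k-u_{k+1}\ge\frac{c_1}4\min\{1,\rho hu_{k+1}\}.$$

At most $4R/c_1$ of these iterations have $\rho hu_{k+1}\ge1$. Each of the others divides $u_k$ by at least $1+c_1\rho h/4$, so there are at most $C\log(2R/\varepsilon^2)/(\rho h)$ of them. ∎

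### B.6 Proof of the main result: Theorem 2

Take $c_0$ small enough that $dh^3\le c_0^3$ meets the requirements of Lemmas 2 and 4. By Theorem 1 and (5), the law $\nu=\mu Q_h^K$ satisfies $\mathcal R(\nu)\le1+Cdh^2/\rho$. In Lemma 4 we may therefore take
$$R=C\big(dh^2/\rho+\Lambda\big),$$
with $C$ independent of $c_0$.

By Lemma 2, the remaining hypothesis of Lemma 4 holds if
$$2R+\log\frac{Cd}{\rho h\varepsilon^2}\le\frac{c\rho}{dh^4}.\tag{19}$$
Since $\log(1/h)\le\Lambda+\log(1/c_0)$, the left side is at most $C(dh^2/\rho+\Lambda)+\log(1/c_0)$. The two restrictions on $h$ give
$$\frac\rho{dh^4}\ge\max\Big\{c_0^{-6}\,\frac{dh^2}\rho,\ c_0^{-4}\Lambda\Big\}.$$
As $\Lambda\ge1$, inequality (19) holds for a sufficiently small $c_0=c_0(m,L)$.

Finally, $dh^2\le1/h$ gives $R\le C\Lambda/(\rho h)$, and $h\le1$ gives $\log(R/\varepsilon)\le C\Lambda$. Lemma 4 shows that $C\Lambda/(\rho h)$ adjusted iterations suffice. ∎

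### B.7 Proof of Theorem 3: each phase alone

Part 1 follows from Theorem 1, (5), and $2\|\mu-\pi\|_{\rm TV}^2\le\mathcal R(\mu)$.

For part 2, Lemma 2 gives $W\ge3/4$ everywhere. Run DMALA for $N=\lceil C\Lambda/(\rho h)\rceil$ iterations. The number of acceptances stochastically dominates ${\rm Bin}(N,3/4)$. By Hoeffding's inequality, it is below $N/2$ with probability at most $e^{-N/8}\le\varepsilon/2$. Let $\nu$ be the law of the final state conditioned on at least $N/2$ acceptances. Then $\|\nu-\mu P_h^N\|_{\rm TV}\le\varepsilon/2$.

The subkernel of an acceptance is entrywise at most $Q_h$. The subkernel of a rejection is entrywise at most the identity. Summing over acceptance patterns gives the inequality of measures
$$\nu\le2\sum_{N/2\le j\le N}\binom Nj\,\mu Q_h^j.$$
By the triangle inequality in $L^2(\pi)$, Theorem 1 and (5),
$$\mathcal R(\nu)\le2(N+1)\log2+1+Cdh^2/\rho\le CN.$$

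Apply Lemma 4 to $\nu$, with accuracy $\varepsilon/2$ and $R=CN$. Its condition on $\mathsf B$ holds because $\mathsf B$ is empty. Since $\log(N/\varepsilon)\le C\Lambda$, a further $C\Lambda/(\rho h)$ iterations suffice. ∎

### B.8 Proof of Theorem 4: lower bounds

Here $[U]_i=\log4$, and the differences involving distinct sites vanish. This gives **M1**. For one site, $\mathcal E=\frac52{\rm Var}_\pi$. The sharp two-point log-Sobolev inequality [DS96] bounds the entropy of $\phi^2$ under ${\rm Ber}(1/5)$ by $\frac53\log4\cdot{\rm Var}(\phi)$, and $\frac53\log4<\frac52$. Tensorization gives **M2** with $\rho=1$.

The proposal changes a $0$ to a $1$ with probability $p_0=h/(2+h)$, and a $1$ to a $0$ with probability $p_1=2h/(1+2h)$. Write $|x|=\sum_ix_i$ and $z(x)=|x|/d-1/5$. Under $\pi$, the variable $z$ has mean zero and variance $4/(25d)$.

For $Y\sim Q_h(x,\cdot)$,
$$z(Y)=(1-\theta)z(x)+b+\xi,$$
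where $\xi$ is centered with $\mathbb E\xi^2\le2h/d$, and
$$\theta=p_0+p_1\le\min\Big\{1,\frac{5h}2\Big\},\qquad b=\frac{6h^2}{5(2+h)(1+2h)}\ge\frac{2h^2}{15}.$$
For every $w>0$ we have $\frac52hw-\frac1{15}h^2\le24w^2$. Since $1-\theta\ge0$, it follows that for all real $z$,
$$(1-\theta)z+b\ge\min\{z,w\}-24w^2+\frac{h^2}{15}.\tag{20}$$

**Part 1.** Take $w=d^{-1/3}\le4/5$ and $\zeta_k=\min\{z(X_k),w\}$, so that $\zeta_0=w$. Whether the proposal is accepted or rejected, (20) gives
$$\zeta_{k+1}\ge\zeta_k-24w^2-\big(|\xi_k|-h_k^2/15\big)_+.$$
For $s>0$, we have $(|\xi|-s)_+\le\min\{|\xi|,\xi^2/(4s)\}$. Given the past and $h_k$, the last term therefore has mean at most
$$\min\Big\{\sqrt{\frac{2h_k}d},\ \frac{15}{2dh_k}\Big\}\le\Big(\frac{15}{d^2}\Big)^{1/3}\le3w^2.$$

Hence $\mathbb E(w-\zeta_K)\le27Kw^2$. Markov's inequality gives $\mathbb P(z(X_K)\le w/2)\le54Kw$, while Chebyshev's inequality gives $\pi(z>w/2)\le w$. This proves part 1.

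**Part 2.** For this target $\Gamma=0$, so
$$\ell(x,y)=-\kappa\,(|y|-|x|),\qquad \kappa=\log\frac{1+2h}{1+h/2}\ge\frac h2.$$
Put $\Delta=|Y|-|x|$. The expected increase of $|x|$ in one DMALA iteration is at most
$$\mathbb E\big[\Delta_+e^{-\kappa\Delta_+}\big]\le\min\Big\{dp_0,\frac1{e\kappa}\Big\}\le\min\Big\{\frac{dh}2,\frac2{eh}\Big\}\le\sqrt d.$$
This bound holds for every state and step size. Hence $\mathbb E|X_K|\le K\sqrt d$, and $\mathbb P(|X_K|\ge d/10)\le10K/\sqrt d$. Chebyshev's inequality gives $\pi(|x|<d/10)\le16/d$, which proves part 2.

**Part 3.** With deterministic step sizes, the coordinates of DULA remain independent and identically distributed. Write their law at time $k$ as ${\rm Ber}(1/5+z_k)$. Then $z_0=4/5$ and $z_{k+1}=(1-\theta_k)z_k+b_k$. Iterating (20) with $w=1/(48K)$ gives
$$z_K\ge w-24Kw^2=\frac1{96K}.$$

Let $j=\lfloor d/5\rfloor$. The tail probability $\mathbb P({\rm Bin}(d,s)>j)$ is increasing in $s$, with derivative $d\,\mathbb P({\rm Bin}(d-1,s)=j)$. By Stirling's formula, this derivative is at least $c\sqrt d$ for $0\le s-1/5\le1/(2\sqrt d)$. Integrating gives
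$$e_K\ge c\sqrt d\,\min\Big\{z_K,\frac1{2\sqrt d}\Big\},$$
and part 3 follows. ∎
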